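\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE\bf How much bearing rigidity can rotation replace?\\ An exact threshold for formations with partial odometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rotating formation can be controlled from bearings on a graph that is not bearing rigid, provided every agent knows its own velocity. This paper determines how much rigidity is still needed when only a subset $S$ of the agents does. We consider single integrators in $\mathbb R^d$ with a common orientation and undirected sensing. The desired formation has a generic shape, bounded velocities and a size bounded above and away from zero, and its attitude persistently explores a rotation group $\Gamma$. We prove that exponential stabilization up to translation, with an error proportional to the bearing noise, is possible if and only if the graph is localizable from $S$ and a combinatorial strength $\kappa$ reaches an explicit threshold $\theta(\Gamma)$. The threshold is $1/3$ for tumbling in space. It is $1$ in the plane or about a fixed axis, where the criterion says that the graph becomes bearing rigid when one virtual vertex is joined to $S$. The criterion can be tested in polynomial time. When it holds, a memoryless law without communication converges from every initial condition, despite unknown bounded velocity errors outside $S$. Collision avoidance is not addressed.
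\end{abstract}

\section{INTRODUCTION}
Formation controllers are usually grouped by what the agents sense: positions, displacements, distances or bearings \cite{oh}. Bearings can be obtained from a single camera, but a static formation is then determined only up to scale, and only if it is bearing rigid \cite{zz}. The generically bearing rigid graphs are described by the counts of Laman \cite{laman} and Whiteley \cite{whiteley}.

Tang, Cunha, Hamel and Silvestre \cite{tang20} showed that motion can replace rigidity. A bearing persistently exciting (BPE) formation can be stabilized in shape and scale even on a tree. They singled out the BPE formations that keep their shape and gain excitation by rotating, and called them \emph{relaxed bearing rigid}. The approach has been developed for leader-follower graphs and double integrators \cite{tang21,tang22}, and for prescribed convergence rates \cite{bouazza}. In these works, as in the observability analysis of \cite{sharma}, every agent measures velocity or executes velocity commands exactly. We say that such an agent has \emph{odometry}. A second line of work lets followers track leaders whose velocity they do not know \cite{zld,song1,song2}. There the leaders define the target and serve as anchors, so the relevant condition is static localizability \cite{zzloc}.

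The rigidity saved by rotation is therefore paid for with odometry. To our knowledge, the rate of this exchange has not been determined. This paper determines it for an arbitrary set $S$ of agents with odometry, none of which knows its position. In particular, we show that:

1) For a generic shape rotating through a group $\Gamma$, the dimension of the remaining ambiguity is given by an exact formula over the partitions of $S$. If the rotation persistently explores $\Gamma$, relaxed bearing rigidity is equivalent to localizability together with $\kappa\ge\theta(\Gamma)$. Here $\kappa$ depends only on the graph, $S$ and $d$, and $\theta$ only on the group (Theorems \ref{thm:dim} and \ref{thm:main}).

2) For generic shapes, rotation in the plane or about a fixed axis is worth exactly one additional vertex adjacent to $S$. On a connected graph with agents in the plane, each missing independent bearing costs exactly one additional odometer (Corollaries \ref{cor:cone} and \ref{cor:plane}).

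3) For any desired motion with bounded velocities and with edge lengths bounded above and away from zero, one excitation condition decides whether noise-robust exponential stabilization is possible. It is necessary even for centralized controllers. When it holds, a distributed law with sufficiently large gains converges globally (Theorems \ref{thm:nec} and \ref{thm:suf}). When all agents have odometry, this condition is the BPE condition of \cite{tang20}.

The partition formula resembles the tree-packing theorem of Tutte and Nash-Williams \cite{tutte,nash} and the Dilworth truncation used by Lov\'asz and Yemini \cite{ly}. The difficulty here is that rotated copies of one shape are not in general position relative to each other. It is overcome by Lemma \ref{lem:split}, which shows that every ambiguity acts as a multiplier on the dependencies among the bearing equations.

The remainder has the following structure. Section II collects background. Section III proves the threshold theorem and its consequences. Section IV treats the control problem, Section V gives examples, and Section VI concludes.

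\section{Preliminaries on graph theory and formation control}
\subsection{Notation}
Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. For a unit vector $g$, let $\pi_g=I_d-gg^\top$. For a stacked vector $x=(x_i)$ with $x_i\in\mathbb R^d$, let $x_A$ be its restriction to an index set $A$. We call $x$ a \emph{translation} if all $x_i$ are equal. The orthogonal projector $P$ subtracts from each component the mean of the components. A $d\times d$ matrix acts on a stacked vector componentwise. A statement holds \emph{generically} if it holds outside the zero set of a nonzero polynomial.

\subsection{Graph theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n$ vertices, with neighbor sets $\mathcal N_i$. Fix an orientation, let $H$ be the edge-by-vertex incidence matrix ($+1$ at the head), and put $\bar H=H\otimes I_d$. Let $K_A$ be the set of all pairs in $A\subseteq\mathcal V$. We fix $S\subseteq\mathcal V$ with $|S|\ge2$ and put $F=\mathcal V\setminus S$. Conditions on $F$ are vacuous if $F=\emptyset$.

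\subsection{Bearing Laplacian and localizability}
A configuration is a vector $p\in\mathbb R^{dn}$ with $p_{ij}:=p_j-p_i\ne0$ on every edge. Its bearings are $g_{ij}=p_{ij}/\|p_{ij}\|$. For the $k$th oriented edge we write $e_k$ and $g_k$ instead of $p_{ij}$ and $g_{ij}$. The bearing Laplacian is
\[
L_B(p)=\bar H^\top\diag(\pi_{g_k})\bar H .
\]
Its generic rank $r(\mathcal E)$ is also its maximal rank. The graph is \emph{generically bearing rigid} if $r(\mathcal E)=dn-d-1$, as is the case for complete graphs.

Whiteley's theorem \cite[Sec.~8]{whiteley} computes this rank. It states that $r(\mathcal E)$ is the largest size of a multiset of edges, each used at most $d-1$ times, in which every nonempty submultiset covering $j$ vertices has at most $dj-d-1$ elements. This number is computable in polynomial time \cite{lee}.

Partition $L_B$ according to $S$ and $F$. Following \cite{zzloc}, $p$ is \emph{localizable} if $L_{FF}(p)>0$. We call $(\mathcal G,S)$ localizable if some configuration is localizable, and then generic configurations are. At a localizable configuration, define the \emph{reduced bearing Laplacian}
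\[
\Sigma=L_{SS}-L_{SF}L_{FF}^{-1}L_{FS}.
\]
It vanishes on translations, satisfies $0\le\Sigma\le L_{SS}$, and gives
\begin{equation}\label{eq:schur}
x^\top L_Bx=x_S^\top\Sigma x_S+\|L_{FF}^{1/2}(x_F+L_{FF}^{-1}L_{FS}x_S)\|^2 .
\end{equation}

For $A\subseteq\mathcal V$ put
\[
\Lambda_p(A)=\{f\in\Range L_B(p): f_i=0\text{ for }i\notin A\}.
\]
This is the space of linear equations that the bearings impose on the agents of $A$ alone. Indeed, its orthogonal complement in $(\mathbb R^d)^A$ is the restriction of $\Null L_B(p)$ to $A$. If $p$ is localizable, then $\Lambda_p(S)=\Range\Sigma(p)$.

Let $\ell(A)$ be the generic dimension of $\Lambda_p(A)$. Each $f\in\Lambda_p(A)$ satisfies $\sum_i f_i=0$ and $\sum_i f_i^\top p_i=0$. Generically, the vectors supported on $A$ with these two properties form the range of the bearing Laplacian of $K_A$. Hence
\begin{equation}\label{eq:ell}
\ell(A)=r(\mathcal E)+r(K_A)-r(\mathcal E\cup K_A).
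\end{equation}
Generically, we also have $\ell(S)=r(\mathcal E)-\rank L_{FF}$. Thus $(\mathcal G,S)$ is localizable exactly when $(\mathcal V,\mathcal E\cup K_S)$ is generically bearing rigid.

\section{Bearing persistence of excitation with partial odometry in $\mathbb R^d$}
\subsection{Persistence of excitation relative to $S$}
\begin{definition}\label{def:bpe}
A moving formation $\mathcal G(p(t))$ is \emph{$S$-BPE} if there are $T,\mu>0$ such that, for all $t\ge0$,
\[
L_{FF}(p(t))\ge\mu I,\qquad\int_t^{t+T}\Sigma(p(\tau))\,d\tau\ge\mu P .
\]
\end{definition}

For $S=\mathcal V$ this is equivalent to the BPE property of \cite{tang20}. Suppose two motions have the same bearings, and the same velocities on $S$. Their difference $x(t)$ lies in $\Null L_B(p(t))$, and $x_S$ is constant. If the formation is $S$-BPE, then \eqref{eq:schur} forces $x$ to be a constant translation.

\begin{definition}
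Let $\Gamma$ be a closed subgroup of $SO(d)$. A \emph{$\Gamma$-motion} of the shape $p^0$ is a motion
\[
p_i(t)=c(t)+\sigma(t)R(t)p_i^0,\qquad R(t)\in\Gamma,\quad\sigma(t)>0,
\]
with $c,\sigma,R$ continuous. It \emph{explores} $\Gamma$ if there are $T,\mu>0$ such that, for all $t\ge0$ and all $Y\in\Span\Gamma$,
\[
\int_t^{t+T}\big(\tr(Y^\top R(\tau))\big)^2d\tau\ge\mu\tr(Y^\top Y).
\]
A $\Gamma$-motion that is $S$-BPE is called \emph{relaxed bearing rigid relative to $S$}.
\end{definition}

A periodic $R$ explores $\Gamma$ exactly when its values span $\Span\Gamma$. For example, every nonconstant periodic rotation in the plane, or about a fixed axis in $\mathbb R^3$, explores the corresponding circle group. Its amplitude may be arbitrarily small.

\subsection{Strength and relaxed bearing rigidity}
\begin{definition}
For a partition $\mathcal P$ of $S$ into nonempty blocks, let $\lambda(\mathcal P)=\ell(S)-\sum_{B\in\mathcal P}\ell(B)$. The \emph{strength} of $(\mathcal G,S)$ is
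\[
\kappa=\min_{|\mathcal P|\ge2}\frac{\lambda(\mathcal P)}{|\mathcal P|-1}.
\]
\end{definition}

Thus $\lambda(\mathcal P)$ counts the independent equations that tie different blocks together. The name is borrowed from the strength of a graph \cite{cunningham}.

\begin{definition}
Decompose $\mathbb C^d$ into irreducible representations of $\Gamma$. Let the distinct ones be $U_\alpha$, with dimensions $q_\alpha$ and multiplicities $m_\alpha$. The \emph{threshold} of $\Gamma$ is
\[
\theta(\Gamma)=\max_\alpha\,m_\alpha/q_\alpha .
\]
\end{definition}

We have $\theta=1$ for $SO(2)$ and for the rotations about a fixed axis in $\mathbb R^3$. We have $\theta=1/d$ for $SO(d)$ with $d\ge3$, and $\theta=d$ for the trivial group.

The next two lemmas treat one irreducible representation at a time. They allow $N$ shapes $\mathbf p=(p^1,\dots,p^N)$ at no extra cost. Relaxed bearing rigidity is the case $N=1$.

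Call a subspace $\mathcal H\subseteq\mathbb C^{d\times q}$ a \emph{Schur space} if for each nonzero $Y\in\mathcal H$ there is $\phi\in\mathbb C^{q\times d}$ with
\begin{equation}\label{eq:phi}
\phi Y=I_q,\qquad\phi\mathcal H\subseteq\mathbb CI_q .
\end{equation}
Fix a Schur space of dimension $m$. For nonempty $A\subseteq\mathcal V$, let $W(A)$ be the space of $Z\in\mathcal H^A$ such that
\[
\sum_{i\in A}f_i^\top Z_i=0\quad\text{for all }a\le N\text{ and }f\in\Lambda_{p^a}(A).
\]
It contains the $m$-dimensional space of constant families.

Let $\mathcal T(A)$ be the space of families $\Psi=(\Psi_i^a)_{a\le N,\,i\in\mathcal V}$ of complex $q\times d$ matrices with the following property: for each $a$ and $j$, the $j$th rows of the $\Psi^a_i$ stack to a vector in the complexification of $\Lambda_{p^a}(A)$. The space of \emph{dependencies} $\Omega(A)$ consists of the $\Psi\in\mathcal T(A)$ with
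\begin{equation}\label{eq:dep}
\sum_a\tr(\Psi_i^aY)=0\quad\text{for all }i\in A,\ Y\in\mathcal H .
\end{equation}
The bilinear pairing $\sum_{a,i}\tr(\Psi_i^aZ_i)$ on $\mathcal T(A)\times\mathcal H^A$ has left kernel $\Omega(A)$ and right kernel $W(A)$. Therefore, for generic $\mathbf p$,
\begin{equation}\label{eq:index}
\dim W(A)-\dim\Omega(A)=m|A|-Nq\,\ell(A).
\end{equation}

\begin{lem}\label{lem:split}
Let $\mathbf p$ be generic. If $W(A)$ contains a nonconstant family, then $A$ has a partition $\mathcal P$ with at least two blocks such that $\Omega(A)=\bigoplus_{B\in\mathcal P}\Omega(B)$.
\end{lem}
\begin{proof}
Let $\mathcal Z$ be the space of families $(Z_i^a)_{a\le N,\,i\in\mathcal V}$ of complex $d\times q$ matrices such that, for $i\in A$, the matrix $Z^a_i=Z_i$ lies in $\mathcal H$ and does not depend on $a$. Let $\widehat W_{\mathbf p}\subseteq\mathcal Z$ be the subspace on which $L_B(p^a)Z^a=0$ for all $a$. Restriction to $A$ maps $\widehat W_{\mathbf p}$ onto $W(A)$, because each column can be extended separately for each $a$.

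After clearing denominators, the equations of $\widehat W_{\mathbf p}$ are polynomial in $\mathbf p$. So a generic $\mathbf p$ minimizes $\dim\widehat W_{\mathbf p}$ and gives each $L_B(p^a)$ its maximal rank $r=r(\mathcal E)$.

\emph{Step 1: the normals can be varied freely.} For each $a$, choose a basis of the row space of $L_B(p^a)$ consisting of functionals
\[
x\mapsto\eta_b^\top(x_j-x_i),\qquad b\in\mathcal B^a .
\]
Here $(i,j)$ is an oriented edge associated with $b$, and $\eta_b\in\mathbb R^d$ is orthogonal to $p^a_{ij}$. The index sets $\mathcal B^a$ are disjoint. Put $\Delta_bZ=Z_j^a-Z_i^a$. For any real vectors $\eta'=(\eta_b')$, define a linear map on $\mathcal Z$ by
\[
\mathcal M(\eta')Z=(\eta_b'^\top\Delta_bZ)_b .
\]
It depends linearly on $\eta'$, and $\Null\mathcal M(\eta)=\widehat W_{\mathbf p}$.

Let $\eta'$ be close to $\eta$. The $r$ perturbed functionals indexed by $\mathcal B^a$ remain independent. Hence the orthogonal projection $p'^a$ of $p^a$ onto their common kernel is close to $p^a$. By construction $\eta_b'\perp p'^a_{ij}$, so these functionals lie in the row space of $L_B(p'^a)$. That space has dimension at most $r$, so they span it. Thus $\Null\mathcal M(\eta')=\widehat W_{\mathbf p'}$, and minimality gives
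\begin{equation}\label{eq:maxrank}
\rank\mathcal M(\eta')\le\rank\mathcal M(\eta).
\end{equation}

\emph{Step 2: a consequence of maximal rank.} For all $Z\in\widehat W_{\mathbf p}$ and all real $\zeta=(\zeta_b)$,
\begin{equation}\label{eq:tangent}
\mathcal M(\zeta)Z\in\Range\mathcal M(\eta).
\end{equation}
Otherwise, choose elements $Y_l\in\mathcal Z$ whose images form a basis of $\Range\mathcal M(\eta)$. For small $\epsilon\ne0$, the vectors $\mathcal M(\eta+\epsilon\zeta)Y_l$ and $\mathcal M(\eta+\epsilon\zeta)Z/\epsilon=\mathcal M(\zeta)Z$ would be independent. This contradicts \eqref{eq:maxrank}.

\emph{Step 3: ambiguities multiply dependencies.} Let $\Psi\in\Omega(A)$. Expanding its rows in the chosen bases gives vectors $\omega_b\in\mathbb C^q$ with
\[
\Psi_i^a=\sum_{b\in\mathcal B^a}H_{bi}\,\omega_b\eta_b^\top ,
\]
where $H_{bi}$ is the incidence entry of the edge of $b$. By \eqref{eq:dep}, and because $\Psi$ vanishes outside $A$, every $Y\in\mathcal Z$ satisfies
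\[
\sum_b\eta_b^\top(\Delta_bY)\omega_b=\sum_{a,i}\tr(\Psi_i^aY_i^a)=0 .
\]
So $\omega$ annihilates $\Range\mathcal M(\eta)$.

Take $Z\in\widehat W_{\mathbf p}$ that is not constant on $A$. By \eqref{eq:tangent}, $\sum_b\zeta_b^\top(\Delta_bZ)\omega_b=0$ for all real $\zeta$. Hence, for each $b\in\mathcal B^a$ with edge $(i,j)$,
\begin{equation}\label{eq:key}
Z_i^a\omega_b=Z_j^a\omega_b .
\end{equation}
Apply \eqref{eq:phi} to a nonzero difference of two values of $Z$ on $A$. Then $\phi Z_i=\chi_iI_q$ for $i\in A$, with scalars $\chi_i$ that are not all equal. By \eqref{eq:key}, the vector $\omega_b'=\phi Z_i^a\omega_b$ is the same for both endpoints $i$ of the edge of $b$. Consequently, at every vertex $i$,
\[
\sum_{b\in\mathcal B^a}H_{bi}\,\omega_b'\eta_b^\top=\phi Z_i^a\Psi_i^a=
\begin{cases}\chi_i\Psi_i^a,&i\in A,\\0,&i\notin A.\end{cases}
\]
Thus the family $(\chi_i\Psi^a_i)$ belongs to $\mathcal T(A)$. It still satisfies \eqref{eq:dep}, so it belongs to $\Omega(A)$.

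It follows that $\Omega(A)$ is invariant under multiplication by any polynomial in $\chi$. This includes the indicator function of each level set $B$ of $\chi$. The elements of $\Omega(A)$ supported on $B$ are exactly those of $\Omega(B)$, so the level sets form the required partition.
\end{proof}

\begin{remark}
Passing between configurations and normals is a device from the theory of parallel redrawings \cite{whiteley}. Differentiating at a point of maximal rank is familiar in generic rigidity, see for instance \cite{connelly}. The new ingredient is the multiplication in Step 3.
\end{remark}

\begin{lem}\label{lem:rank}
For generic $\mathbf p$,
\[
\dim W(S)=\max_{\mathcal P}\big(m|\mathcal P|-Nq\,\lambda(\mathcal P)\big),
\]
where $\mathcal P$ ranges over all partitions of $S$.
\end{lem}
\begin{proof}
Take $\mathbf p$ such that \eqref{eq:index} and Lemma \ref{lem:split} hold for every nonempty $A\subseteq S$. Put $h(A)=Nq\,\ell(A)-m(|A|-1)$. By \eqref{eq:index}, $\dim\Omega(A)\ge h(A)$, with equality exactly when $W(A)$ consists of constant families. We claim that
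\begin{equation}\label{eq:dilworth}
\dim\Omega(A)=\max_{\mathcal P\text{ partition of }A}\ \sum_{B\in\mathcal P}h(B).
\end{equation}
The inequality $\ge$ holds because $\Omega(A)\supseteq\bigoplus_B\Omega(B)$ for every partition.

For the reverse inequality, use induction on $|A|$. If $W(A)$ consists of constants, as it does when $|A|=1$, the one-block partition gives equality. Otherwise, split $\Omega(A)$ by Lemma \ref{lem:split} and apply the induction hypothesis to each block. This proves \eqref{eq:dilworth}. Substituting it in \eqref{eq:index} with $A=S$ proves the lemma.
\end{proof}

Let $X(\mathbf p)$ be the space of $\xi\in(\mathbb R^d)^S$ orthogonal to $\Lambda_{Rp^a}(S)$ for all $R\in\Gamma$ and $a\le N$. These are the constant offsets of the agents in $S$ that are compatible with the bearing equations of every rotated shape.

\begin{thm}\label{thm:dim}
For every graph $\mathcal G$, every closed subgroup $\Gamma\subseteq SO(d)$ and generic $\mathbf p=(p^1,\dots,p^N)$,
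\[
\dim X(\mathbf p)=\sum_\alpha q_\alpha\max_{\mathcal P}\big(m_\alpha|\mathcal P|-Nq_\alpha\lambda(\mathcal P)\big).
\]
In particular, $X(\mathbf p)$ contains only translations if and only if $N\kappa\ge\theta(\Gamma)$.
\end{thm}
\begin{proof}
Since $\Lambda_{Rp}(S)=R\Lambda_p(S)$, the complexification $X_{\mathbb C}$ is a subrepresentation of $(\mathbb C^d)^S$. Hence
\[
\dim X=\sum_\alpha q_\alpha\dim\Hom_\Gamma(U_\alpha,X_{\mathbb C}).
\]
Identify $U_\alpha$ with $\mathbb C^{q_\alpha}$ and let $\mathcal H=\Hom_\Gamma(U_\alpha,\mathbb C^d)$, which has dimension $m_\alpha$. A nonzero element of $\mathcal H$ is injective. By complete reducibility it has an equivariant left inverse $\phi$, and by Schur's lemma $\phi\mathcal H$ consists of scalar matrices. So $\mathcal H$ is a Schur space.

The equivariant maps $U_\alpha\to(\mathbb C^d)^S$ are the families $Z\in\mathcal H^S$. The image of such a map is $\Gamma$-invariant. It therefore lies in $X_{\mathbb C}$ exactly when it is annihilated by every $\Lambda_{p^a}(S)$. Thus $\Hom_\Gamma(U_\alpha,X_{\mathbb C})=W(S)$, and Lemma \ref{lem:rank} gives the formula.

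The one-block partition contributes $\sum_\alpha q_\alpha m_\alpha=d$, the dimension of the translations. No partition does better for any $\alpha$ exactly when $Nq_\alpha\lambda(\mathcal P)\ge m_\alpha(|\mathcal P|-1)$ for all $\alpha$ and $\mathcal P$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\Gamma$ be a closed subgroup of $SO(d)$.
\begin{enumerate}
\item If $(\mathcal G,S)$ is localizable and $\kappa\ge\theta(\Gamma)$, then for generic $p^0$ every $\Gamma$-motion of $p^0$ that explores $\Gamma$ is $S$-BPE.
\item Otherwise no $\Gamma$-motion of any shape is $S$-BPE.
\end{enumerate}
\end{thm}
\begin{proof}
Along a $\Gamma$-motion, $L_B(p(t))=R(t)L_B(p^0)R(t)^\top$. The same conjugation applies to $L_{FF}$ and, when it is defined, to $\Sigma$. In particular the spectrum of $L_{FF}$ is constant.

For item 1), it remains to check the integral condition. Write $\Sigma(p^0)=\sum_lf^l(f^l)^\top$. Let $Y_l(\xi)$ be the orthogonal projection of the matrix $\sum_i\xi_i(f_i^l)^\top$ onto $\Span\Gamma$. For $R\in\Gamma$ we have $\xi^\top Rf^l=\tr(Y_l(\xi)^\top R)$, and so
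\[
\int_t^{t+T}\xi^\top\Sigma(p(\tau))\xi\,d\tau\ge\mu\sum_l\tr\big(Y_l(\xi)^\top Y_l(\xi)\big).
\]
The right side is a quadratic form in $\xi$ that does not depend on $t$. Its null space is $X(p^0)$, which consists of translations by Theorem \ref{thm:dim}.

For item 2), we may assume that $p^0$ is localizable, since otherwise the first condition of Definition \ref{def:bpe} fails. Then $\kappa<\theta(\Gamma)$. Choose finitely many $R_j\in\Gamma$ spanning $\Span\Gamma$. Near $p^0$, the space $X(p)$ is the common kernel of the continuous matrices $\Sigma(p)R_j^\top$. Its dimension exceeds $d$ on a dense set, and hence also at $p^0$. So some $\xi$ that is not a translation satisfies $\Sigma(p(t))\xi=0$ for all $t$.
\end{proof}

\subsection{Properties of relaxed bearing rigid formations}
Let $\mathcal G^+$ be obtained from $\mathcal G$ by adding one vertex adjacent to exactly the vertices of $S$.

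\begin{corollary}\label{cor:cone}
The pair $(\mathcal G,S)$ is localizable with $\kappa\ge1$ if and only if $\mathcal G^+$ is generically bearing rigid in $\mathbb R^d$.
\end{corollary}
\begin{proof}
Let $u$ be the last coordinate vector of $\mathbb R^d$, and put
\begin{align*}
\mathcal K_\infty(p)&=\{x\in\Null L_B(p):x_i\in\mathbb Ru\text{ for }i\in S\},\\
\mathcal K_0(p)&=\{x\in\Null L_B(p):x_i\in\mathbb Rp_i\text{ for }i\in S\}.
\end{align*}
For $\mathcal H=\mathbb Cu$ and $N=1$ we have $\dim\mathcal K_\infty=\dim\Null L_{FF}+\dim W(S)$. By Lemma \ref{lem:rank}, this is generically $1$ exactly when $(\mathcal G,S)$ is localizable and $\kappa\ge1$. With the new vertex placed at the origin, the bearing Laplacian of $\mathcal G^+$ has nullity $d+\dim\mathcal K_0$. It therefore suffices to show that $\mathcal K_0$ and $\mathcal K_\infty$ have the same generic dimension.

We send the new vertex to infinity, as is done for cones of bar frameworks \cite{cones}. Given nonzero vectors $\hat p_i,o\in\mathbb R^{d+1}$, consider the families $\hat x_i\in\mathbb R^{d+1}/\mathbb R\hat p_i$ such that
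\begin{align*}
\hat x_j-\hat x_i&\in\Span\{\hat p_i,\hat p_j\},&&\{i,j\}\in\mathcal E,\\
\hat x_i&\in\Span\{\hat p_i,o\},&&i\in S.
\end{align*}
The dimension of this space is unchanged by rescaling the $\hat p_i$ and by invertible linear maps of $\mathbb R^{d+1}$. Take $\hat p_i=(p_i,1)$ and the representatives $\hat x_i=(x_i,0)$. The space is then $\mathcal K_0(p)$ for $o=(0,1)$, and $\mathcal K_\infty(p)$ for $o=(u,0)$. Swapping the last two coordinates exchanges these two choices of $o$. It acts on $p$ as a rational involution, which preserves genericity.
\end{proof}

Recall from \cite{tang20} that a direction $g(t)$ is persistently exciting (PE) if $\int_t^{t+T}\pi_{g(\tau)}d\tau\ge\mu I$ for some $T,\mu>0$ and all $t$.

\begin{corollary}\label{cor:plane}
Let $d=2$ and let $\mathcal G$ be connected. An $SO(2)$-motion of a generic shape is $S$-BPE if and only if its bearings are PE and $\mathcal G^+$ is generically bearing rigid. The smallest $S$ for which $\mathcal G^+$ is generically bearing rigid has exactly $2n-1-r(\mathcal E)$ elements.
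\end{corollary}
\begin{proof}
Let $\vartheta(t)$ be the rotation angle. The bearings are PE exactly when $\int_t^{t+T}\sin^2(\vartheta-\psi)\,d\tau$ is bounded away from zero for some $T$, uniformly in $t$ and $\psi$. This is also the condition for exploring $SO(2)$.

It is necessary for $S$-BPE. Indeed, if $x$ is $p^0$ rotated by $\psi$, then \eqref{eq:schur} gives
\[
x_S^\top\Sigma x_S\le\sin^2(\vartheta-\psi)\sum_k\|e_k^0\|^2,
\]
while $\|Px_S\|=\|Pp^0_S\|>0$. The first claim now follows from Theorem \ref{thm:main} and Corollary \ref{cor:cone}.

For $S=\mathcal V$, connectivity gives $\dim\mathcal K_\infty=1$ whenever no edge is parallel to $u$. So the $n$ possible new edges together raise the generic rank from $r(\mathcal E)$ to $2n-1$. Each contributes one row. Hence at least $2n-1-r(\mathcal E)$ of them are needed, and extending a basis attains this number.
\end{proof}

The trivial group gives the corresponding answer for a formation that changes its shape.

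\begin{corollary}\label{cor:snap}
Let $(\mathcal G,S)$ be localizable and let $\mathbf p=(p^1,\dots,p^N)$ be generic. The bearings of these configurations and the displacements $p_i^a-p_i^1$, $i\in S$, determine $\mathbf p$ up to a common translation if and only if $N\kappa\ge d$.
\end{corollary}
\begin{proof}
Another sequence with the same data differs from $\mathbf p$ by vectors $x^a\in\Null L_B(p^a)$ with a common restriction $\xi$ to $S$. Conversely, every sufficiently small perturbation of this form preserves the data. By localizability, such perturbations correspond bijectively to $\xi\in X(\mathbf p)$ for $\Gamma=\{I_d\}$. Apply Theorem \ref{thm:dim}.
\end{proof}

\begin{remark}
These graph conditions can be tested in polynomial time. The function $\ell$ is computable from \eqref{eq:ell}. It is supermodular, since $\Lambda_p(A)\cap\Lambda_p(B)=\Lambda_p(A\cap B)$ and $\Lambda_p(A)+\Lambda_p(B)\subseteq\Lambda_p(A\cup B)$. Hence $-h$ is submodular. The minimum over partitions of the sum of a submodular function over the blocks can be found in polynomial time from a value oracle \cite[Ch.~48]{schrijver}. This evaluates \eqref{eq:dilworth}.
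\end{remark}

\section{Bearing-only formation control}
We now show that $S$-BPE is exactly what control requires. In this section the desired motion $p^*(t)$ need not preserve its shape. Starred symbols refer to it, and $v^*=\dot p^*$.

The agents share an orientation and obey
\begin{equation}\label{eq:plant}
\dot p_i=v_i\ \ (i\in S),\qquad\dot p_i=v_i+w_i(t)\ \ (i\in F),
\end{equation}
where $v_i$ is the input. The velocity errors $w_i$ are unknown measurable functions with $\|w_i\|\le\bar w$, for a given $\bar w>0$ that need not be small. Agent $i$ measures $\hat g_{ij}=g_{ij}+\varepsilon_{ij}(t)$ for $j\in\mathcal N_i$, where the noise is measurable and $\|\varepsilon_{ij}\|\le\nu$. Put
\[
x=p-p^*,\qquad z=\|Px\|,\qquad s=\|Px_S\| .
\]

\begin{assumption}\label{ass:ref}
The desired motion is Lipschitz in $t$, and $0<r_1\le\|e_k^*(t)\|\le r_2$ for all edges and all $t\ge0$.
\end{assumption}

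A \emph{controller} is any rule that assigns, to each record of measured bearings on an interval $[t_0,t]$, a set of admissible input records on that interval. It may depend on $p^*$, and it may be centralized, dynamic or discontinuous.

\begin{problem}\label{prob}
Find a controller and constants $C_*,\gamma,\delta>0$ with the following property. For all $t_0\ge0$, all $w$, and whenever $z(t_0)\le\delta$ and $\nu\le\delta$, a solution exists on $[t_0,\infty)$, and every solution on an interval $[t_0,t]$ satisfies
\begin{equation}\label{eq:iss}
z(t)\le C_*\big(e^{-\gamma(t-t_0)}z(t_0)+\nu\big).
\end{equation}
\end{problem}

\subsection{Necessity of excitation}
\begin{thm}\label{thm:nec}
Under Assumption \ref{ass:ref}, if Problem \ref{prob} has a solution, then $\mathcal G(p^*(t))$ is $S$-BPE.
\end{thm}
\begin{proof}
Let $\bar p$ be a solution starting at $p^*(t_0)$ with $w=0$ and $\nu=0$. By \eqref{eq:iss}, its bearings are $g^*_{ij}(t)$ at all times.

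Let $\zeta:[t_0,t_1]\to\mathbb R^{dn}$ be Lipschitz with $\zeta_S$ constant. For small $\epsilon>0$, consider the motion $\bar p+\epsilon\zeta$, with $w=\epsilon\dot\zeta_F$ and $\varepsilon_{ij}=g_{ij}^*-g_{ij}$. It has the same measurements and inputs as $\bar p$, so it is also a solution. Uniformly on the interval,
\[
\|\varepsilon_{ij}\|\le\epsilon r_1^{-1}\|\pi_{g^*_{ij}}(\zeta_j-\zeta_i)\|+O(\epsilon^2).
\]
Applying \eqref{eq:iss}, dividing by $\epsilon$ and letting $\epsilon\to0$ gives
\begin{multline}\label{eq:test}
\|P\zeta(t_1)\|\le C_*e^{-\gamma(t_1-t_0)}\|P\zeta(t_0)\|\\
+C_*r_1^{-1}\max_{[t_0,t_1]}(\zeta^\top L_B^*\zeta)^{1/2}.
\end{multline}

First take $\zeta_S=0$ and $\zeta_F=\frac{t-t_0}{t_1-t_0}u$ for a fixed vector $u$. Then $\|P\zeta(t_1)\|^2\ge\|u\|^2/n$. Letting $t_1\downarrow t_0$ yields $L_{FF}^*(t_0)\ge r_1^2(nC_*^2)^{-1}I$ for every $t_0$. In particular, $(L_{FF}^*)^{-1}$ and $\Sigma^*$ are bounded and Lipschitz.

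Next take $\zeta_S=\xi$ with $P\xi=\xi$ and $\|\xi\|=1$, and take $\zeta_F=-(L^*_{FF})^{-1}L^*_{FS}\xi$. Then $1\le\|P\zeta\|\le C_1$ for a constant $C_1$. Choose $T>0$ with $C_*C_1e^{-\gamma T}\le1/2$. By \eqref{eq:schur} and \eqref{eq:test}, the function $\xi^\top\Sigma^*\xi$ reaches the value $(r_1/2C_*)^2$ in every interval of length $T$. It is nonnegative and Lipschitz, uniformly in $\xi$. So its integrals over these intervals have a uniform positive lower bound.
\end{proof}

\subsection{A bearing-only control law}
Let $y_i=\sum_{j\in\mathcal N_i}(g_{ij}-g^*_{ij})$, and let $\hat y_i$ be the same sum with $\hat g_{ij}$ in place of $g_{ij}$. Consider
\begin{equation}\label{eq:law}
v_i=\begin{cases}v_i^*+k_S\hat y_i,&i\in S,\\
k_F\hat y_i+\rho\,\hat y_i/\|\hat y_i\|,&i\in F.\end{cases}
\end{equation}
The signal $y_i$ is the gradient term of \cite{zld}, and the normalized term is the unit control of sliding mode theory \cite{utkin}. The law is bounded and uses neither memory nor communication. The agents in $F$ use no feedforward.

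Solutions are understood as follows. If $\hat y_i=0$, the normalized term may be any vector in the closed unit ball. If two neighbors coincide, the same applies to $g_{ij}=-g_{ji}$ and to the normalized terms of those two agents. The resulting differential inclusion is bounded, measurable in $t$ and upper semicontinuous in $p$, with compact convex values. It therefore has solutions on $[t_0,\infty)$ from every initial condition \cite{filippov}. The statements below hold for all solutions.

For the rest of this section up to Theorem \ref{thm:suf} and its proof, Assumption \ref{ass:ref} holds, the desired formation is $S$-BPE with window $T$, and $\nu\le1$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\mathcal G,S,p^*,\bar w$ and $k_S$. In particular, they do not depend on $\rho$ or $k_F$.

Note that $\sum_iy_i=0$ and $\|\hat y_i-y_i\|\le n\nu$. Define the dissipation
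\begin{align}
D:=-x^\top y&=\sum_k(\|e_k\|+\|e_k^*\|)(1-g_k^\top g_k^*)\nonumber\\
&\ge\tfrac12\sum_k(\|e_k\|+\|e_k^*\|)\|g_k-g_k^*\|^2.\label{eq:D}
\end{align}
These relations remain valid when neighbors coincide. They imply $\|y\|^2\le CD$.

The next estimate holds however the agents in $F$ move.

\begin{lem}\label{lem:obs}
For $J=[t,t+T]$, put $\mathcal D=\int_JD$ and $\bar s=\max_Js$. Then
\[
\bar s+\int_Jz\le C(\sqrt{\mathcal D}+\mathcal D+\nu).
\]
\end{lem}
\begin{proof}
Let $Q=x^\top L_B^*x=\sum_k\|\pi_{g_k^*}e_k\|^2$. We have $\|\pi_{g_k^*}e_k\|\le\|e_k\|\|g_k-g_k^*\|$ and $\|e_k\|\le r_2+2z$. So \eqref{eq:D} gives $Q\le C(1+z)D$.

Apply \eqref{eq:schur} after subtracting the mean of $x_S$ from every component of $x$. This gives $z\le C(s+\sqrt Q)$. Combining the two bounds yields $\sqrt Q\le C(\sqrt{(1+s)D}+D)$, and hence
\begin{equation}\label{eq:intQ}
\int_J\sqrt Q\le C\big(\sqrt{\mathcal D}+\sqrt{\bar s\mathcal D}+\mathcal D\big).
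\end{equation}

Since $\dot x_S=k_S\hat y_S$, the vector $x_S$ changes by at most $C(\sqrt{\mathcal D}+\nu)$ on $J$. By Definition \ref{def:bpe} and the boundedness of $\Sigma^*$,
\[
\mu s(t)^2\le Cs(t)\int_J\|\Sigma^*(\tau)^{1/2}x_S(t)\|\,d\tau .
\]
By \eqref{eq:schur}, $\|\Sigma^*(\tau)^{1/2}x_S(\tau)\|\le\sqrt{Q(\tau)}$. Therefore
\[
\bar s\le C\Big(\int_J\sqrt Q+\sqrt{\mathcal D}+\nu\Big).
\]
Insert \eqref{eq:intQ} and absorb the term $\sqrt{\bar s\mathcal D}$ by Young's inequality. This bounds $\bar s$. The bound on $\int_Jz$ follows from $z\le C(s+\sqrt Q)$ and \eqref{eq:intQ}.
\end{proof}

\subsection{Exponential stabilization and global convergence}
\begin{thm}\label{thm:suf}
Let Assumption \ref{ass:ref} hold, let $\mathcal G(p^*(t))$ be $S$-BPE, and fix $k_S>0$. There are $\rho_0,K,\nu_0>0$ such that, for $\rho\ge\rho_0$ and $k_F\ge K\rho$:
\begin{enumerate}
\item The law \eqref{eq:law} solves Problem \ref{prob}.
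\item If $\nu\le\nu_0$, every solution from every initial condition reaches $\{z\le\delta\}$ within time $C(1+z(t_0)^2)$. Hence $\limsup_{t\to\infty}z\le C_*\nu$.
\item If $\nu=0$, then along every solution $p-p^*$ converges exponentially to a constant translation.
\end{enumerate}
\end{thm}
\begin{proof}
Put $a=\|y_F\|$, and let $x'$ be $x$ with the mean of $x_S$ subtracted from every component. The Jacobian of $y=-\bar H^\top(g-g^*)$ with respect to $p$ is $-M$, where
\[
M=\bar H^\top\diag(\pi_{g_k}/\|e_k\|)\bar H .
\]
At $p^*$ we have $M_{FF}\ge(\mu/r_2)I$. Choose $\delta_0>0$ so small that, for $z\le\delta_0$, the edge lengths exceed $r_1/2$ and $M_{FF}\ge cI$. In this region $M$ and its derivatives with respect to $p$ are bounded. Taylor's formula gives $y_F=-M^*_{FF}x_F'-M^*_{FS}x_S'+O(z^2)$. After decreasing $\delta_0$ we obtain
\begin{equation}\label{eq:equiv}
c(s+a)\le z\le C(s+a).
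\end{equation}
Steps 1 and 2 apply as long as $z\le\delta_0$.

\emph{Step 1: the agents without odometry.} We can write $\dot y_F=-M_{FF}(v_F+\beta)$, where
\[
\beta=w+M_{FF}^{-1}\big(M_{FS}\dot p_S-(\bar H^\top\dot g^*)_F\big).
\]
We have $\|\beta\|\le b_0$ for a constant $b_0$ independent of $\rho$ and $k_F$. The function $\mathcal L_F=\frac12y_F^\top M_{FF}^{-1}y_F$ satisfies $ca^2\le\mathcal L_F\le Ca^2$. Almost everywhere,
\[
\dot{\mathcal L}_F\le-y_F^\top v_F+b_0a+C(1+\|v_F\|)a^2 .
\]
For $i\in F$, the law \eqref{eq:law} gives
\[
y_i^\top v_i\ge k_F(\|y_i\|^2-n\nu\|y_i\|)+\rho(\|y_i\|-2n\nu).
\]
So when $a\ge4n^2\nu$,
\[
y_F^\top v_F\ge\tfrac12a(k_Fa+\rho),\qquad\|v_F\|\le C(k_Fa+\rho).
\]
Set $\rho_0=\max\{1,8b_0\}$. When $a\ge4n^2\nu$ we then have
\[
\dot{\mathcal L}_F\le-\big(\tfrac38-Ca\big)\,a\,(k_Fa+\rho).
\]
Decrease $\delta_0$ so that $Ca\le1/8$. Then $\dot{\mathcal L}_F\le-a/4\le-c\mathcal L_F$ whenever $a\ge4n^2\nu$. It follows that
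\begin{equation}\label{eq:a}
a(t)\le C\big(e^{-c(t-t_0)}a(t_0)+\nu\big).
\end{equation}

\emph{Step 2: the agents with odometry.} Using $x'^\top y=-D$ and \eqref{eq:equiv},
\[
\tfrac12\tfrac{d}{dt}s^2=k_Sx_S'^\top\hat y_S\le-k_SD+C(s+a)(a+\nu).
\]
On a window $J=[t,t+T]$ where $z\le\delta_0$, we have $\mathcal D\le C$. Lemma \ref{lem:obs} then gives $\bar s^2\le C(\mathcal D+\nu^2)$. Integrating over $J$ and using Young's inequality, we obtain, with $0<c<1$,
\[
s(t+T)^2\le(1-c)s(t)^2+C\big(\max_Ja+\nu\big)^2 .
\]
Within a window, $|\dot s|\le C(s+a+\nu)$. Iterating and using \eqref{eq:equiv} and \eqref{eq:a} gives \eqref{eq:iss}, with some $C_*\ge1$ and $\gamma>0$, as long as $z\le\delta_0$.

Put $\delta=\min\{1,\delta_0/(3C_*)\}$. If $z(t_0)\le\delta$ and $\nu\le\delta$, this estimate keeps $z$ at most $2\delta_0/3$. By continuity it holds for all $t\ge t_0$. This proves item 1), with $\delta$ independent of $\rho$ and $k_F$.

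\emph{Step 3: large errors.} Let $k_i$ be $k_S$ on $S$ and $k_F$ on $F$, and take $K\ge k_S$. Let $\bar x$ be the mean of the $x_i$ with weights $1/k_i$, and put
\[
\mathcal L=\sum_i\frac{\|x_i-\bar x\|^2}{2k_i}.
\]
Then $0\le\mathcal L\le z^2/(2k_S)$ and $\|x_i-\bar x\|\le2z$. By \eqref{eq:plant} and \eqref{eq:law},
\[
\|\dot x_i/k_i-y_i\|\le\epsilon:=n\nu+\frac{\rho+\bar w+\sup\|v^*\|}{k_F}.
\]
Since $\rho\ge1$, we have $\epsilon\le n\nu_0+C/K$. Differentiation gives $\dot{\mathcal L}\le-D+2n\epsilon z$. By Lemma \ref{lem:obs},
\[
\mathcal L(t+T)-\mathcal L(t)\le-\mathcal D+C\epsilon(\sqrt{\mathcal D}+\mathcal D+\nu).
\]

Suppose that $z>\delta$ throughout the window. Lemma \ref{lem:obs} gives $T\delta\le C(\sqrt{\mathcal D}+\mathcal D+\nu)$. For small $\nu_0$ this forces $\mathcal D\ge c_1$ for a constant $c_1>0$, and hence $\sqrt{\mathcal D}+\mathcal D+\nu\le C\mathcal D$. Taking $\nu_0$ smaller and $K$ larger, we conclude that $\mathcal L$ drops by at least $c_1/2$ over the window. At most $z(t_0)^2/(k_Sc_1)$ consecutive windows starting from $t_0$ can be of this kind. This proves item 2).

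Finally, if $\nu=0$, then $z$ decays exponentially and $\|\dot x_S\|\le Cz$ for large $t$. So $x_S$ converges exponentially, which proves item 3).
\end{proof}

Theorems \ref{thm:main}, \ref{thm:nec} and \ref{thm:suf} together give the result announced in the abstract.

\begin{corollary}
Fix a closed subgroup $\Gamma\subseteq SO(d)$ and a generic shape. Let $p^*$ be a $\Gamma$-motion of this shape that explores $\Gamma$ and satisfies Assumption \ref{ass:ref}. Then Problem \ref{prob} is solvable if and only if $(\mathcal G,S)$ is localizable and $\kappa\ge\theta(\Gamma)$. In that case \eqref{eq:law}, with the gains of Theorem \ref{thm:suf}, solves it and converges globally.
\end{corollary}

\begin{remark}
Theorem \ref{thm:suf} does not assume that collisions are absent, and it does not prevent them. The agents are points, and solutions are continued through coincidences.
\end{remark}

\section{Examples}
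All shapes in this section are generic.

\emph{A planar grid.} Let $\mathcal G$ be the $L\times L$ grid graph with $L\ge2$, and let $d=2$. A subgraph on $j\ge3$ vertices has at most $2j-4$ edges. So $r(\mathcal E)=|\mathcal E|=2L(L-1)$, and the graph is not bearing rigid. By Corollary \ref{cor:plane}, a steadily rotating formation needs odometry on exactly $2L-1$ suitably chosen agents. The law of \cite{tang20} uses it on all $L^2$ agents.

\emph{A planar star.} Let one agent in $F$ be adjacent to three agents that form $S$. The three edge normals satisfy one linear relation, whose coefficients are all nonzero. So the pair is localizable, $\ell(S)=1$, and $\ell$ vanishes on proper subsets of $S$. Hence $\kappa=1/2$. No shape-preserving motion is $S$-BPE, although four different shapes determine the formation by Corollary \ref{cor:snap}.

\emph{A tree in space.} Let $d=3$, and join a hub to four feet by disjoint paths of length two. Let $S$ be the set of feet. Eliminating the middle vertex of leg $l$ leaves one equation $\eta_l^\top(x_l-x_{\rm hub})=0$, where $\eta_l$ is normal to the plane of the leg. Any three of the four normals are independent. So the pair is localizable, $\ell(S)=1$, and $\ell$ vanishes on proper subsets of $S$. Hence $\kappa=1/3$. Under Assumption \ref{ass:ref}, no controller solves Problem \ref{prob} if this formation rotates about a fixed axis. The law \eqref{eq:law} solves it if the attitude explores $SO(3)$.

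\section{Conclusion}
For generic shapes on localizable undirected graphs, whether rotation can replace bearing rigidity is decided by comparing two numbers: the strength of the graph relative to the agents with odometry, and the threshold of the group that the attitude explores. Below the threshold, no controller achieves noise-robust exponential stabilization. At or above it, a memoryless distributed law does so and converges globally. In space, attitude histories that explore neither a fixed-axis group nor $SO(3)$ are covered by Theorems \ref{thm:nec} and \ref{thm:suf} and by the necessary condition $\kappa\ge1/3$, but we have no exact count for them. Directed sensing and collision avoidance with partial odometry are also left open.

\end{document}
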